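\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}

\title{Sharp worst-case error bounds for stochastic gradient descent with isotropic Gaussian noise on analytic objectives:\\ Entropic traps as a third source of error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a quadratic objective the error of stochastic gradient descent (SGD) has two sources: the noise, and the finite time for which the gradient flow has been followed. We ask whether this remains true at degenerate minima. We consider analytic objectives with \L ojasiewicz exponent $\beta\in(\frac12,1)$, additive isotropic Gaussian gradient noise, and learning rates $\gamma n^{-\nu}$ with $\nu\in(0,1)$. The error is the mean excess loss of the last iterate, taken on the event that the iterates have stayed in a compact subset of the region where the \L ojasiewicz inequality holds. We prove that it is $O(n^{-r}\ln n)$, where
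\[
r=\min\Big\{\nu,\ \tfrac{1-\nu}{2\beta-1},\ \max\big\{1-\nu,\tfrac{3\nu}{4\beta}\big\}\Big\}.
\]
For $\beta\in\{\frac34,\frac56,\frac78,\dots\}$ and every $\nu$ we show by polynomial examples, in suitable dimensions, that $r$ is the exact worst-case exponent. The first two entries are the two known sources of error. The third comes from entropic traps, in which the noise holds SGD away from a valley that the gradient flow runs down. For $\beta\ge\frac56$ in the above list, the worst-case rate therefore has two separate local maxima in $\nu$.
\end{abstract}

\tableofcontents

\section{Introduction}

How fast stochastic gradient descent (SGD) converges, and how this depends on the learning rates, is well understood near nondegenerate minima. For a quadratic objective and learning rates $\gamma n^{-\nu}$, Jentzen and von Wurstemberger \cite{JW} proved essentially matching upper and lower bounds. They explained the rates by two competing errors. One is due to the noise and is of the order of the current learning rate. The other is the error of the gradient flow at the time reached after $n$ steps. Rates near nondegenerate manifolds of minima can be found, e.g., in \cite{FGJ,KK}.

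Overparametrized models have degenerate minima. There the standard tool is the inequality $f^\beta\le L\norm{\nabla f}$. By \cite{Loj} it holds with some $\beta<1$ near every zero of a nonnegative analytic function $f$ (cf.\ \cite{DK} for its use in proving convergence of SGD). It gives the gradient flow the error $O(t^{-1/(2\beta-1)})$ at time $t$. For $\nu<1$ the time reached is of order $n^{1-\nu}$, so the two errors of \cite{JW} predict the exponent
\begin{equation}\label{eq:pred}
\min\big\{\nu,\tfrac{1-\nu}{2\beta-1}\big\}.
\end{equation}
The known upper bounds, which allow general noise, give only $\min\{\frac{\nu}{2\beta},\frac{1-\nu}{2\beta-1}\}$ (cf., e.g., \cite{FEHK,FDD,WKAD}). The best value of this exponent is $\frac1{4\beta-1}$. It is shown in \cite{FEHK} to be optimal for the scalar recursion behind these bounds, and oracle lower bounds under such inequalities are studied in \cite{MKT}. This leaves open what SGD itself does on analytic objectives.

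We answer this question for isotropic Gaussian noise. In general, neither of the two exponents is the right one.

\begin{theorem}\label{thm:main}
Let $\beta\in(\frac12,1)$, $\nu\in(0,1)$, $\gamma,\sigma\in(0,\infty)$, and
\begin{equation}\label{eq:r}
r=\min\Big\{\nu,\ \frac{1-\nu}{2\beta-1},\ \max\Big\{1-\nu,\frac{3\nu}{4\beta}\Big\}\Big\}.
\end{equation}
For $d\in\N$, $f\in C^1(\R^d,\R)$, a compact set $K\subseteq\R^d$, and $\xi\in K$, let $Z_n$, $n\in\N$, be independent standard normal random vectors in $\R^d$, let
\begin{equation}\label{eq:sgd}
\Theta_0=\xi,\qquad \Theta_n=\Theta_{n-1}-\tfrac{\gamma}{n^\nu}\big(\nabla f(\Theta_{n-1})+\sigma Z_n\big),
\end{equation}
and let $\cE_n=\E\big[f(\Theta_n)\,\mathbf 1_{\{\Theta_0,\dots,\Theta_n\in K\}}\big]$. Then the following hold.
\begin{enumerate}[(i)]
\item If on some open set containing $K$ the function $f$ is analytic, nonnegative, and satisfies $f^\beta\le L\norm{\nabla f}$ for some $L$, then there is $C<\infty$ such that for all $n\in\N$
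\[
\cE_n\le Cn^{-r}\ln(n+1).
\]
\item Let $\beta=1-\frac1p$ with $p\in\{4,6,8,\dots\}$, and let $\varepsilon>0$. Then there are $d\in\N$ and a polynomial $f\colon\R^d\to[0,\infty)$ with $f(0)=0$, which satisfies the assumptions of \textup{(i)} for every $K$ and has the following property. For every compact neighborhood $K$ of $0$ and every $\xi\in K$ there is $c>0$ such that for all $n\in\N$
\[
\cE_n\ge cn^{-r-\varepsilon}.
\]
\item If in addition $\frac12<\nu<\frac{4\beta}{4\beta+3}$, then the polynomial in \textup{(ii)} can be chosen such that, with positive probability, $\Theta_n\to0$ and $f(\Theta_n)\ge n^{-r-\varepsilon}$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

We now describe how $r$ depends on the learning rates. For $\beta\le\frac34$ it equals the prediction \eqref{eq:pred}. For $\beta>\frac34$ there are four regimes:
\[
r=\begin{cases}
\nu&:\ \nu\le\frac12,\\
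1-\nu&:\ \frac12\le\nu\le\frac{4\beta}{4\beta+3},\\
\frac{3\nu}{4\beta}&:\ \frac{4\beta}{4\beta+3}\le\nu\le\frac{4\beta}{10\beta-3},\\
\frac{1-\nu}{2\beta-1}&:\ \frac{4\beta}{10\beta-3}\le\nu.
\end{cases}
\]
In the interior of the two middle regimes, the examples in (ii) make SGD polynomially slower than both the noise level and every trajectory of the gradient flow. This happens although all their critical points are global minimizers. Item (iii) shows that in the second regime the slowdown affects a fixed positive proportion of the runs. The best exponents over $\nu$ compare as follows.
\[
\begin{array}{l|cccc}
\beta&3/4&5/6&7/8&9/10\\ \hline
\text{earlier upper bounds}&1/2&3/7&2/5&5/13\\
\text{prediction \eqref{eq:pred}}&2/3&3/5&4/7&5/9\\
\text{exact worst case}&2/3&9/16&12/23&1/2
\end{array}
\]
For larger $\beta$ in (ii) the exact value remains $\frac12$.

The third source of error can be seen in the polynomial
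\begin{equation}\label{eq:poly}
f(s,x,y)=(x-s^k)^p+x^2\norm y^2+\norm y^4,\qquad (s,x,y)\in\R\times\R\times\R^D.
\end{equation}
The gradient pushes $x$ towards $s^k$. However, the valley $\{y=0\}$ is widest at $x=0$, and fluctuations of $y$ push $x$ back. At learning rate $\gamma_n$ this entropic force is as large as $\gamma_n^{3/4}$. If the slope in $x$ is smaller than that, SGD stays near $x=0$. It can then lower the loss only by moving in the very flat direction $s$.

The main point of the upper bound is that no stronger trap exists. A trap that resists a slope much larger than $\gamma_n^{3/4}$ would have to fit into a ball on which $f$ is indistinguishable from a cubic polynomial. We prove that cubic polynomials, however large their coefficients, have no entropic traps (Proposition~\ref{prop:cubic}). This gives a \L ojasiewicz inequality for the free energy (Proposition~\ref{prop:L2}), which needs only four derivatives of $f$.

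Several ingredients are borrowed. Entropic barriers are classical in physics \cite{Zw}, and confinement by the potential $x^2y^2$ goes back to Simon \cite{Si}. The drift that noise induces along sets of minimizers is studied in \cite{La,LWA}. The quantity $x^2-\norm y^2$, which we use to analyze \eqref{eq:poly}, is the balancedness invariant of \cite{DHL}. Passing to limits of rescaled polynomials is a standard device for Witten Laplacians \cite{HN}. Lemma~\ref{lem:identity} was suggested by the fact that the second-order critical points of a cubic form a convex set \cite{AZ}. We use resolution of singularities much as in singular learning theory \cite{Wa}, and the one-step free energy estimate follows \cite{BCESZ,VW}.

The theorem is a worst-case statement over a class of objectives. The dimension of the examples grows as $\varepsilon\to0$, and our proofs use that the noise is isotropic and Gaussian. Some localization such as the one in $\cE_n$ is unavoidable, since for polynomials of degree greater than two the moments of explicit schemes typically diverge (cf.\ \cite{HJK}).

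Section~\ref{sec:basic} fixes the setting and proves two functional inequalities. Section~\ref{sec:upper} turns them into upper error bounds. Section~\ref{sec:lower} gives one lower bound for each source of error and ends with the proof of Theorem~\ref{thm:main}.

\section{Basic properties of the objective and the free energy}\label{sec:basic}

\subsection{Setting}

The letters $c$ and $C$ denote positive finite constants which may change from line to line. We write $B$ for the closed unit ball and $\norm{\cdot}_2$ for the $L^2$-norm with respect to Lebesgue measure.

\begin{setting}\label{set}
Let $d\in\N$, $\beta\in(\frac12,1)$, $\nu\in(0,1)$, $\gamma,\sigma,L\in(0,\infty)$, and $\gamma_n=\gamma n^{-\nu}$. Let $U\subseteq\R^d$ be open, let $K\subseteq U$ be compact, and let $\xi\in K$. Let $f\in C^1(\R^d,\R)$ be of class $C^4$ on $U$ and satisfy there
\[
f\ge0\qquad\text{and}\qquad f^\beta\le L\norm{\nabla f}.
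\]
Let $\Theta$ be given by \eqref{eq:sgd}, let $A_n=\{\Theta_0,\dots,\Theta_n\in K\}$, and let $\cE_n=\E[f(\Theta_n)\mathbf 1_{A_n}]$. Call $\rho\in C^\infty(\R^d,(0,\infty))$ a density if $\int\rho\le1$. For a density $\rho$ and $T>0$ let
\[
\cI_T(\rho)=\int_{\R^d}\norm{\nabla f+T\nabla\ln\rho}^2\rho\ \in[0,\infty].
\]
\end{setting}

The quantity $\cI_T$ is the rate at which the Langevin diffusion at temperature $T$ dissipates the free energy $\int f\rho+T\int\rho\ln\rho$. The aim of this section is to bound the mean loss in terms of $\cI_T$.

\subsection{Cubic polynomials have no entropic traps}

Throughout this subsection $P\colon\R^d\to\R$ is a polynomial of degree at most three, and $\psi\in C^\infty(\R^d,\R)$ is supported in $B$ with $\norm\psi_2=1$. We put
\[
\zeta=2\nabla\psi+\psi\nabla P,\qquad J=J(P,\psi)=\norm\zeta_2^2 .
\]
No constant in this subsection depends on $P$ or $\psi$.

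\subsubsection{Two consequences of integration by parts}

\begin{lemma}\label{lem:identity}
Let $\Sigma$ be the covariance matrix of the probability density $\psi^2$. Then
\begin{enumerate}[(i)]
\item it holds that
\[
\int\big(4\ip{\nabla\psi}{\Sigma\nabla\psi}+\psi^2\ip{\nabla P}{\Sigma\nabla P}\big)\le4J+(2d+6)(d+2\sqrt J),
\]
\item and, with $C$ depending only on $d$, it holds for all $a\in\R^d$ that
\[
\int P\psi^2\le P(a)+(1+\norm a)\norm{\nabla P(a)}+C(1+\norm a)^2(1+J).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For $a\in\R^d$ let $v(x)=x-a$. We have
\[
\operatorname{div}v=d,\qquad \operatorname{div}(\ip v{\nabla P}v)=(d+1)\ip v{\nabla P}+\ip v{(\nabla^2P)v}.
\]
Integration by parts therefore gives
\begin{align}
\int\ip v{\nabla P}\psi^2&=d+\int\psi\ip v\zeta,\label{eq:ibp1}\\
4\norm{\ip v{\nabla\psi}}_2^2+\norm{\psi\ip v{\nabla P}}_2^2&=\norm{\ip v\zeta}_2^2\notag\\
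&\quad+2\int\big((d+1)\ip v{\nabla P}+\ip v{(\nabla^2P)v}\big)\psi^2.\label{eq:ibp2}
\end{align}
Let $X,X'$ be independent with density $\psi^2$, and let $V=X-X'$. The Hessian of $P$ is affine, so
\[
\nabla P(X)-\nabla P(X')=\tfrac12\big(\nabla^2P(X)+\nabla^2P(X')\big)V.
\]
By the symmetry between $X$ and $X'$ this yields
\[
\E\ip V{\nabla^2P(X)V}=2\,\E\ip V{\nabla P(X)}.
\]
Now average \eqref{eq:ibp2} over $a=X'$. Since $\norm v\le2$ on $B$, the last identity and \eqref{eq:ibp1} bound the right-hand side by $4J+(2d+6)(d+2\sqrt J)$. For every $x$ the matrix $\E[(x-X')(x-X')^{\top}]$ dominates $\Sigma$. This proves (i).

For (ii), the cubic $h(t)=P(a+tv)$ satisfies $6(h(1)-h(0))=2h'(0)+4h'(1)-h''(1)$. That is,
\[
6\big(P(x)-P(a)\big)=2\ip v{\nabla P(a)}+4\ip v{\nabla P(x)}-\ip v{\nabla^2P(x)v}.
\]
Integrate against $\psi^2$ and use that $\norm v\le1+\norm a$ on $B$. The second term is controlled by \eqref{eq:ibp1}. The third is bounded from above by \eqref{eq:ibp1} and \eqref{eq:ibp2}, because the left-hand side of \eqref{eq:ibp2} is nonnegative.
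\end{proof}

\subsubsection{Existence of an almost critical point}

\begin{lemma}\label{lem:compact}
For every $A<\infty$ there is $C=C(d,A)$ such that $J\le A$ implies the existence of $a\in\R^d$ with $\norm a+\norm{\nabla P(a)}\le C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Suppose not. Then there are $P_n,\psi_n$ with $J(P_n,\psi_n)\le A$ and
\begin{equation}\label{eq:contra}
\inf_{a\in\R^d}\big(\norm a+\norm{\nabla P_n(a)}\big)\to\infty.
\end{equation}
Let $\bar x_n\in B$ be the mean of $\psi_n^2$. After a rotation, the covariance of $\psi_n^2$ is $S_n^2$, where $S_n=\operatorname{diag}(s_{n,1},\dots,s_{n,d})$ and $s_{n,i}\in(0,1]$. We pass to subsequences without further mention, and assume that $s_{n,i}\to s_i$ for each $i$. Put
\[
u_n(y)=(\det S_n)^{1/2}\psi_n(\bar x_n+S_ny),\qquad Q_n(y)=P_n(\bar x_n+S_ny)-P_n(\bar x_n).
\]
Then $\norm{u_n}_2=1$ and $\int\norm y^2u_n^2=d$. By Lemma~\ref{lem:identity}(i), the sequences $\norm{\nabla u_n}_2$ and $\norm{u_n\nabla Q_n}_2$ are bounded. Rellich's theorem and the moment bound give $u_n\to u$ in $L^2(\R^d)$, with $\norm u_2=1$.

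The coefficients of $Q_n$ are bounded. Otherwise, dividing $Q_n$ by its largest coefficient would produce in the limit a nonconstant polynomial $\tilde Q$ with $u\nabla\tilde Q=0$ almost everywhere. This is impossible, as $\{\nabla\tilde Q=0\}$ is a null set. So $Q_n\to Q$ for a polynomial $Q$ of degree at most three.

Write $y=(y',y'')$, where $y''$ collects the coordinates with $s_i=0$. For each such coordinate
\[
\norm{2\partial_iu_n+u_n\partial_iQ_n}_2\le s_{n,i}\sqrt A\to0 .
\]
Hence $\partial_i(ue^{Q/2})=0$ in the sense of distributions, and $u=w(y')e^{-Q/2}$ for some function $w$. Since $\norm u_2=1$, Fubini's theorem gives a $y'$ for which $e^{-Q(y',\cdot)}$ is integrable.

The cubic part of $Q(y',\cdot)$ must vanish, for otherwise it would be negative on an open cone. The quadratic part must then be positive definite. So $Q(y',\cdot)$ has a strict minimum, and for large $n$ the polynomial $Q_n(y',\cdot)$ has a local minimizer $y_n''$, where $(y_n'')$ is bounded. (If there are no coordinates with $s_i=0$, take $y'=0$.)

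The points $a_n=\bar x_n+S_n(y',y_n'')$ are bounded. If $s_i=0$, then $\partial_iP_n(a_n)=0$. If $s_i>0$, then $\partial_iP_n(a_n)=s_{n,i}^{-1}\partial_iQ_n(y',y_n'')$ is bounded. This contradicts \eqref{eq:contra}.
\end{proof}

From now on we fix $\varphi\in C^\infty(\R^d,\R)$, supported in $B$, with $\norm\varphi_2=1$. We use it for the usual (IMS) localization.

\begin{prop}\label{prop:cubic}
There is $C_0$, depending only on $d$, such that for all $P$ and $\psi$ some $a\in\R^d$ satisfies
\[
\norm a\le C_0,\qquad\norm{\nabla P(a)}^2\le C_0(1+J),\qquad\int P\psi^2\le P(a)+C_0(1+J).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
Let $\ell=(1+J)^{-1/2}$ and $\psi_z(x)=\ell^{-d/2}\varphi((x-z)/\ell)\psi(x)$. With $A=2+8\norm{\nabla\varphi}_2^2$ we have
\[
\int\norm{\psi_z}_2^2\,dz=1,\qquad\int\norm{2\nabla\psi_z+\psi_z\nabla P}_2^2\,dz\le A\ell^{-2}.
\]
So there is $z$ with $\psi_z\ne0$ and $\norm{2\nabla\psi_z+\psi_z\nabla P}_2^2\le A\ell^{-2}\norm{\psi_z}_2^2$. Necessarily $\norm z\le2$.

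Apply Lemma~\ref{lem:compact} to $P(z+\ell\,\cdot)$ and the normalized function $\psi_z(z+\ell\,\cdot)$. We obtain $a$ with $\norm{a-z}\le C\ell$ and $\norm{\nabla P(a)}\le C/\ell$. This gives the first two claims, and Lemma~\ref{lem:identity}(ii) gives the third.
\end{proof}

\subsection{Two inequalities for the mean loss}

\subsubsection{An inequality for four times differentiable objectives}

\begin{prop}\label{prop:L2}
Assume Setting~\ref{set} and let $K_1\subseteq U$ be compact. Then there is $C$ such that for all sufficiently small $T>0$ and all densities $\rho$
\[
\int_{K_1}f\rho\le C\big(T+T^{3/(4\beta)}+\cI_T(\rho)^{1/(2\beta)}\big).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:L2}]
We may assume that $\cI_T(\rho)<\infty$. Put
\[
\psi=\sqrt\rho,\qquad m=\max\{T^{3/4},\cI_T(\rho)^{1/2}\},\qquad\ell=T/m\le T^{1/4},
\]
and note that $\cI_T(\rho)=\norm{2T\nabla\psi+\psi\nabla f}_2^2$. Let $K_2=K_1+\ell B$. For $z\in K_2$ let $P_z$ be the Taylor polynomial of degree three at $y=0$ of $f_z(y)=f(z+\ell y)/T$. For small $T$, all points $z+\ell y$ with $\norm y\le C_0+1$ lie in a fixed compact subset of $U$. For these $y$
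\begin{equation}\label{eq:taylor}
|f_z(y)-P_z(y)|+\norm{\nabla f_z(y)-\nabla P_z(y)}\le C\ell^4/T\le C.
\end{equation}
Define
\[
w_z=\int\rho(z+\ell y)\varphi(y)^2\,dy,\qquad\psi_z(y)=w_z^{-1/2}\psi(z+\ell y)\varphi(y),\qquad J_z=J(P_z,\psi_z).
\]
The function $w_z^{1/2}(2\nabla\psi_z+\psi_z\nabla P_z)$ equals
\[
\tfrac\ell T\,\varphi\cdot(2T\nabla\psi+\psi\nabla f)(z+\ell\,\cdot)+\psi(z+\ell\,\cdot)\big(2\nabla\varphi+\varphi\nabla(P_z-f_z)\big).
\]
Squaring and integrating over $y$ and $z$ gives
\begin{equation}\label{eq:avgJ}
\int_{K_2}w_z(1+J_z)\,dz\le C\big(1+\cI_T(\rho)/m^2\big)\le C.
\end{equation}

Fix $z\in K_2$, let $a$ be given by Proposition~\ref{prop:cubic} for $(P_z,\psi_z)$, and let $x=z+\ell a\in U$. By \eqref{eq:taylor} we have $\norm{\nabla f(x)}\le Cm(1+J_z)^{1/2}$. The \L ojasiewicz inequality and $2\beta\ge1$ then give $f(x)\le Cm^{1/\beta}(1+J_z)$. Using \eqref{eq:taylor} and the last claim of Proposition~\ref{prop:cubic}, we get
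\[
\int f(z+\ell y)\psi_z(y)^2\,dy\le f(x)+CT(1+J_z)\le C(m^{1/\beta}+T)(1+J_z).
\]
Multiply by $w_z$ and integrate over $z\in K_2$. As $f\ge0$ on $U$, the left-hand side becomes at least $\int_{K_1}f\rho$. The claim now follows from \eqref{eq:avgJ}.
\end{proof}

\subsubsection{An inequality for analytic objectives}

We use Hironaka's theorem \cite{Hi} in the following form (see \cite[Theorem~2.3]{Wa}). Let $f$ be analytic and nonconstant near a zero $x_0$. Then there are a neighborhood $W$ of $x_0$, an analytic manifold $M$, and a proper analytic map $\pi\colon M\to W$ which is an isomorphism over $W\cap\{f\ne0\}$. Moreover, around every zero of $f\circ\pi$ there are coordinates $u$, centered at that zero, in which
\[
f\circ\pi=\pm u_1^{a_1}\cdots u_d^{a_d},\qquad\det\pi'=e(u)\,u_1^{b_1}\cdots u_d^{b_d}.
\]
Here $a_i,b_i\in\N_0$, and $e$ is analytic without zeros.

\begin{prop}\label{prop:L1}
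Assume Setting~\ref{set}, assume that $f$ is analytic on $U$, and let $K_1\subseteq U$ be compact. Then there is $C$ such that for all $T>0$ and all densities $\rho$
\[
\int_{K_1}f\rho\le C\big(T+\cI_T(\rho)^{1/2}\big).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
Let $j=\rho\nabla f+T\nabla\rho$. By the Cauchy--Schwarz inequality, $\int\norm j\le\cI_T(\rho)^{1/2}$. Components of $U$ on which $f$ vanishes identically can be ignored. Using partitions of unity on $U$ and on the manifolds $M$, we bound $\int_{K_1}f\rho$ by finitely many integrals of the following two types.

The first type is $\int\chi f\rho$, where $\chi\ge0$ is smooth with compact support in $U\cap\{f>0\}$. On this set $\nabla f\ne0$, so the field $V=\chi f\nabla f/\norm{\nabla f}^2$ is smooth. Hence
\[
\int\chi f\rho=\int\ip Vj+T\int\rho\operatorname{div}V\le C\big(\cI_T(\rho)^{1/2}+T\big).
\]

The second type is $\int\Omega FR\,du$ in a chart as above. Here $F=f\circ\pi$, $R=\rho\circ\pi$, and $\Omega=\omega|\det\pi'|$ with a smooth, compactly supported $\omega\ge0$. Choose $i$ with $a_i>0$. Then $a_iF=u_i\partial_iF$, and so
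\[
a_i\int\Omega FR\,du=\int u_i\Omega\,\ip{j\circ\pi}{\partial_i\pi}\,du+T\int R\,\partial_i(u_i\Omega)\,du.
\]
The monomial form of the Jacobian gives $|u_i\Omega|+|\partial_i(u_i\Omega)|\le C|\det\pi'|$. Changing variables back, the right-hand side is at most $C\int\norm j+CT\int\rho$.
\end{proof}

\section{Upper error estimates for SGD}\label{sec:upper}

In this section we track the free energy of the law of $\Theta_n$ at the temperature $\sigma^2\gamma_n/2$. Lemma~\ref{lem:dyn} converts any inequality of the above kind into an error bound. Proposition~\ref{prop:upper} applies it twice.

\subsection{From an inequality for the mean loss to a rate}

\begin{lemma}\label{lem:dyn}
Assume Setting~\ref{set}, and assume that $f\in C^4(\R^d,[0,\infty))$ has compact support. Let $K_1$ be a compact neighborhood of $K$, let $\kappa\in(1,2]$, and let $\lambda\in(0,1]$. Suppose that for all small $T$ and all densities $\rho$
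\begin{equation}\label{eq:hyp}
\int_{K_1}f\rho\le C\big(T^\lambda+\cI_T(\rho)^{1/\kappa}\big).
\end{equation}
Then there is $C$ such that for all $n\in\N$
\[
\cE_n\le C\big(n^{-\nu}\ln(n+1)+n^{-\lambda\nu}+n^{-(1-\nu)/(\kappa-1)}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
If $K$ is a null set there is nothing to prove, so we may assume that $\P(A_n)>0$ for all $n$. For $n\ge1$ let $\mu_n(x)\,dx=\P(\Theta_n\in dx,A_n)$ and $H_n=\int\mu_n\ln\mu_n$. The function $\mu_n$ is supported in $K$ and bounded by $C\gamma_n^{-d}$. Hence
\begin{equation}\label{eq:H}
|H_n|\le C\ln(n+1).
\end{equation}

\emph{Step 1: one SGD step.} Fix a large $n$ and put $T=T_n=\sigma^2\gamma_n/2$. For $s\in(0,\gamma_n]$ let
\[
Y_s=\Theta_{n-1}-s\nabla f(\Theta_{n-1})-\sqrt{2Ts}\,Z_n,\qquad\rho_s(x)\,dx=\P(Y_s\in dx,A_{n-1}).
\]
Then $Y_{\gamma_n}=\Theta_n$ and $\E\norm{Y_s-\Theta_{n-1}}^2\le C\gamma_n^2$. Each $\rho_s$ is a Gaussian convolution of a compactly supported measure, which justifies the differentiations below. We have
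\[
\partial_s\rho_s=\operatorname{div}(\rho_sb_s)+T\Delta\rho_s,\qquad b_s(x)=\E[\nabla f(\Theta_{n-1})\mid Y_s=x,A_{n-1}].
\]
So $G(s)=\int f\rho_s+T\int\rho_s\ln\rho_s$ satisfies
\begin{align*}
G'(s)&=-\int\ip{\nabla f+T\nabla\ln\rho_s}{b_s+T\nabla\ln\rho_s}\rho_s\\
&\le-\tfrac12\cI_T(\rho_s)+\tfrac12\E\norm{\nabla f(\Theta_{n-1})-\nabla f(Y_s)}^2\le-\tfrac12\cI_T(\rho_s)+C_1\gamma_n^2 .
\end{align*}
The map $x\mapsto x-s\nabla f(x)$ has Jacobian $1+O(s)$, and Gaussian convolution does not increase $\int\rho\ln\rho$. Therefore $\limsup_{s\downarrow0}G(s)\le\cE_{n-1}+TH_{n-1}$.

At $s=\gamma_n$ we discard the mass outside $K$, which is $p_n=\P(A_{n-1}\setminus A_n)$. We use $t\ln t\ge t\ln g-g$ with $g=n^{-1}e^{-\norm x}$. We also use that $\E[\norm{\Theta_n}\mathbf 1_{A_{n-1}\setminus A_n}]\le C(p_n+1/n)$, by the Gaussian tail bound. This gives
\[
\int_{\R^d\setminus K}\rho_{\gamma_n}\ln\rho_{\gamma_n}\ge-C(p_n\ln n+1/n).
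\]
With $D_n=\frac12\int_0^{\gamma_n}\cI_T(\rho_s)\,ds-C_1\gamma_n^3$ we conclude that
\[
\cE_n+D_n\le\cE_{n-1}+T_n(H_{n-1}-H_n)+C\gamma_n(p_n\ln n+1/n).
\]

\emph{Step 2: summation.} Let $M$ be large and $N=\lceil M/2\rceil$. We sum by parts, using \eqref{eq:H}, the monotonicity of $(T_n)$, and $\sum_np_n\le1$. For $N\le a\le M$ this gives
\begin{equation}\label{eq:window}
\cE_M+\sum_{a<n\le M}D_n\le\cE_a+C_2\gamma_N\ln N.
\end{equation}
There is a Lipschitz function which equals $f$ on $K$ and is at most $f\mathbf 1_{K_1}$. Hence $\int_{K_1}f\rho_s\ge\cE_{n-1}-C\gamma_n$ in Step~1.

Put $\delta=\Lambda(\gamma_N\ln N+\gamma_N^\lambda)$ with a large constant $\Lambda$. In particular, $\delta\ge C_2\gamma_N\ln N+C_1\gamma_N^3$. Since $\kappa\le2$, we have $\gamma_N^2=o(\delta^\kappa)$. So \eqref{eq:hyp} yields $c>0$ such that for $N<n\le M$
\begin{equation}\label{eq:diss}
\cE_{n-1}\ge\delta\quad\Longrightarrow\quad D_n\ge c\gamma_n\cE_{n-1}^\kappa .
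\end{equation}

\emph{Step 3: conclusion.} Suppose first that $\cE_a<\delta$ for some $a\in[N,M]$, and take the largest such $a$. In \eqref{eq:window} the first summand, if there is one, is at least $-C_1\gamma_N^3$. The others are nonnegative by \eqref{eq:diss}. So $\cE_M\le2\delta$.

Suppose next that $\cE_a\ge\delta$ for all $a\in[N,M]$. By \eqref{eq:window} and \eqref{eq:diss},
\[
R_a:=c\sum_{a<n\le M}\gamma_n\cE_{n-1}^\kappa\le\cE_a .
\]
Thus $R_{a+1}\le R_a-c\gamma_{a+1}R_a^\kappa$. By convexity,
\[
R_{a+1}^{1-\kappa}\ge R_a^{1-\kappa}+c(\kappa-1)\gamma_{a+1}\qquad(a+1<M).
\]
With $t=M^{1-\nu}$ we obtain $R_{\lceil3M/4\rceil}\le Ct^{-1/(\kappa-1)}$. So some $a\in[3M/4,M)$ satisfies $\cE_a^\kappa\le Ct^{-1-1/(\kappa-1)}$, that is, $\cE_a\le Ct^{-1/(\kappa-1)}$. Now \eqref{eq:window} gives $\cE_M\le Ct^{-1/(\kappa-1)}+\delta$. In both cases the claim follows.
\end{proof}

\subsection{Upper error estimates}

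\begin{prop}\label{prop:upper}
Assume Setting~\ref{set}. Then there is $C$ such that for all $n\in\N$
\begin{equation}\label{eq:up1}
\cE_n\le C\big(n^{-\nu}\ln(n+1)+n^{-3\nu/(4\beta)}+n^{-(1-\nu)/(2\beta-1)}\big).
\end{equation}
If $f$ is analytic on $U$, then in addition
\begin{equation}\label{eq:up2}
\cE_n\le C\big(n^{-\nu}\ln(n+1)+n^{-(1-\nu)}\big).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Multiply $f$ by a nonnegative smooth cutoff function which has compact support in $U$ and equals one on an open neighborhood of $K$. Replace $U$ by that neighborhood. This preserves Setting~\ref{set} and does not change $\cE_n$.

By Proposition~\ref{prop:L2}, Lemma~\ref{lem:dyn} applies with $\kappa=2\beta$ and $\lambda=\min\{1,\frac3{4\beta}\}$. This gives \eqref{eq:up1}. In the analytic case, Proposition~\ref{prop:L1} allows $\kappa=2$ and $\lambda=1$, which gives \eqref{eq:up2}.
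\end{proof}

\section{Lower error estimates for SGD}\label{sec:lower}

We treat the three sources of error in turn. In this section $\Theta$, $A_n$, $\cE_n$, and $\gamma_n$ are as in Setting~\ref{set}, the function $f$ is a nonzero nonnegative polynomial, and $K$ is a compact neighborhood of $0$.

For every $n_0\in\N$, the measure $\P(\Theta_{n_0}\in dx,A_{n_0})$ has a density which is bounded below on $K$ by a positive constant. This follows by induction from the Gaussian transitions. We may therefore start the process at a large time $n_0$, in any subset of $K$ of positive volume, at the cost of a constant factor. Also $\cE_n>0$ for all $n$, so it suffices to prove lower bounds for large $n$.

\subsection{Errors due to the noise}

The next result is a localized form of a lower bound in \cite{JW}.

\begin{lemma}\label{lem:floor}
Let $d=1$ and $f(x)=x^2$. Then $\cE_n\ge cn^{-\nu}$ for some $c>0$ and all $n\in\N$.
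\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $[-2a,2a]\subseteq K$ with $a>0$, and start at a large time $n_0$ from a point in $[-a,a]$. Then $\Theta_n$ is normal with mean in $[-a,a]$. Its variance $v_n$ satisfies
\[
v_{n_0}=0,\qquad v_n=(1-2\gamma_n)^2v_{n-1}+\sigma^2\gamma_n^2 .
\]
Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, this gives $v_n\le\sigma^2\gamma_n$ and $v_n/\gamma_n\to\sigma^2/4$. For large $n_0$ we thus have $\sum_{n>n_0}\P(|\Theta_n|>2a)\le\frac14$. On the other hand, $\P(\Theta_n^2\ge v_n/4)\ge\frac12$. The claim follows.
\end{proof}

\subsection{Errors due to the gradient flow}

\begin{lemma}\label{lem:flat}
Let $q\ge3$ be an integer, assume that $a:=\frac{1-\nu}{q-2}<\nu-\frac12$, and let $0<c_-\le c_+$. Let $z_i$, $i\in\N$, be independent standard normal variables. Then there are $c,C>0$ and, for every large $n_0$, an event of probability at least $\frac12$, determined by $(z_i)_{i>n_0}$, on which the following holds. If $m\ge n_0$, $s_{n_0}\in[n_0^{-a},2n_0^{-a}]$, and
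\[
s_{i+1}=s_i-\gamma_{i+1}(c_is_i^{q-1}+\sigma z_{i+1}),\qquad c_i\in[c_-,c_+]\qquad(n_0\le i<m),
\]
then $cm^{-a}\le s_m\le Cm^{-a}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix $a'\in(a,\nu-\frac12)$ and let $M_i=\sigma\sum_{l>i}\gamma_lz_l$. The variance of $M_i$ is $O(i^{1-2\nu})$. So for large $n_0$, the event that $|M_i|\le i^{-a'}$ for all $i\ge n_0$ has probability at least $\frac12$. We work on this event.

The sequence $\tilde s_i=s_i-M_i$ satisfies $\tilde s_{i+1}=\tilde s_i-\gamma_{i+1}c_is_i^{q-1}$. Suppose that, for given constants $0<b_-<b_+$,
\begin{equation}\label{eq:flat}
\tilde s_i>0\qquad\text{and}\qquad b_-i^{1-\nu}\le\tilde s_i^{\,2-q}\le b_+i^{1-\nu}.
\end{equation}
Then $s_i/\tilde s_i=1+o(1)$ and $\gamma_{i+1}\tilde s_i^{\,q-2}=O(1/i)$ as $i\to\infty$. Hence $\tilde s_{i+1}>0$ and
\[
\frac{\tilde s_{i+1}^{\,2-q}-\tilde s_i^{\,2-q}}{(i+1)^{1-\nu}-i^{1-\nu}}=\frac{(q-2)\gamma c_i}{1-\nu}+o(1).
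\]
Choose $b_-$ small and $b_+$ large, and then $n_0$ large. Then \eqref{eq:flat} holds for $i=n_0$ and propagates to all $i\le m$. This proves the claim.
\end{proof}

\subsection{Errors due to an entropic trap}

In this subsection $p\ge6$ is even, $\beta=1-\frac1p$, and $f$ is the polynomial \eqref{eq:poly}. We write $\Theta_i=(s_i,x_i,y_i)$ and
\[
R=x^2+\norm y^2,\qquad g=x^2\norm y^2+\norm y^4=\norm y^2R,\qquad F=p(x-s^k)^{p-1}.
\]
Thus $\partial_xf=\partial_xg+F$, $\nabla_yf=\nabla_yg$, and $\partial_sf=-ks^{k-1}F$.

\subsubsection{The landscape}

\begin{lemma}\label{lem:loj}
It holds that
\begin{equation}\label{eq:g}
(\partial_xg)^2\le4gR\le\norm{\nabla_yg}^2\le16gR\qquad\text{and}\qquad R\ge\sqrt g .
\end{equation}
Moreover, on every sublevel set of $f$ we have $f^\beta\le L\norm{\nabla f}$ for some $L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loj}]
The formulas $\partial_xg=2x\norm y^2$ and $\nabla_yg=(2x^2+4\norm y^2)y$ give \eqref{eq:g}. It follows that
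\[
g^{3/4}\le\norm{\nabla f},\qquad|F|\le|\partial_xf|+\norm{\nabla_yf}\le2\norm{\nabla f}.
\]
So $f\le\norm{\nabla f}^{1/\beta}+\norm{\nabla f}^{4/3}$. As $\frac1\beta\le\frac43$, this proves the second claim where $\norm{\nabla f}\le1$. On the rest of a sublevel set the claim is trivial.
\end{proof}

In particular, every critical point of $f$ is a global minimizer, and every trajectory of the gradient flow has loss $O(t^{-1/(2\beta-1)})$.

\subsubsection{The trap}

The next lemma shows that $(x,y)$ stays close to the origin as long as the force $F$ is somewhat smaller than $\gamma_i^{3/4}$.

\begin{lemma}\label{lem:trap}
Let $\eta>0$ satisfy $\frac32\nu+2\eta<1$ and $\eta<\frac\nu{12}$. Let $q=\lceil12/\eta\rceil$ and $D\ge10q+4$. Then the following holds for all large $n_0$.

Let $z_i$, $i>n_0$, be independent standard normal vectors in $\R^{1+D}$, and let $F_i$ be a measurable real function of $(z_l)_{l\le i}$. Let $(x_{n_0},y_{n_0})$ be deterministic with $x_{n_0}^2+\norm{y_{n_0}}^2\le n_0^{-\nu}$, and let
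\[
(x_{i+1},y_{i+1})=(x_i,y_i)-\gamma_{i+1}\big(\nabla g(x_i,y_i)+(F_i,0)+\sigma z_{i+1}\big).
\]
Then, with probability at least $\frac14$, it holds for every $m\ge n_0$ that
\[
\big(\forall\,i\in[n_0,m)\colon|F_i|\le i^{-3\nu/4-2\eta}\big)\quad\Longrightarrow\quad x_m^2+\norm{y_m}^2\le3m^{-\nu/2+2\eta}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Truncating $F_i$, we may assume that $|F_i|\le i^{-3\nu/4-2\eta}$ always holds. We condition on the event that, for all $i>n_0$, all coordinates of $z_i$ are at most $\ln i$ in modulus. For large $n_0$ it has probability at least $\frac12$. After the conditioning the coordinates are still independent and symmetric, and those of $z_i$ have a common variance in $[\frac12,1]$.

Put
\[
W=x^2-\norm y^2,\qquad b_i=i^{-\nu/2+2\eta},\qquad e_i=i^{-\nu+\eta/2},
\]
and
\[
V_i=\big(g_i/e_i\big)^q+\big(\max\{W_i,0\}/b_i\big)^q,
\]
where the index $i$ denotes evaluation at $(x_i,y_i)$. If $V_i\le1$, then $\norm{y_i}^2\le\sqrt{e_i}\le b_i$, and hence $R_i=W_i+2\norm{y_i}^2\le3b_i$. Write $\E_i$ for the expectation given $(z_l)_{l\le i}$. We claim that
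\begin{equation}\label{eq:super}
\E_iV_{i+1}\le V_i+2i^{-2}\qquad\text{on }\{V_i\le1\}.
\end{equation}
For large $n_0$ we have $V_{n_0}+2\sum_{i\ge n_0}i^{-2}\le\frac12$. By \eqref{eq:super} and optional stopping, $V$ then ever exceeds $1$ with probability at most $\frac12$. So it remains to prove \eqref{eq:super}.

We drop the index $i$ from the state, put $h=\gamma_{i+1}$, and write $\Delta$ for the increment in one step. The step $(\Delta x,\Delta y)$ has length $O(h\ln i)$. All $O$ and $o$ terms below are deterministic and refer to $i\to\infty$. We will use that $(1+u)^q\le1+qu+q^2u^2$ for $|u|\le1/q$.

\emph{The first term of $V$.} If $g<i^{-\eta/4}e_i$, then \eqref{eq:g} and Taylor's formula give $\Delta g=o(i^{-\nu})$. After the step the first term is then at most $(3i^{-\eta/4})^q\le i^{-2}$.

Now let $g\ge i^{-\eta/4}e_i$. Then $h\ln^2i=o(g)$. Also \eqref{eq:g} gives $R\ge i^{-\nu/2}$ and $F=o(\norm{\nabla g})$. The Hessian of $g$ is $O(R)$ along the step. Hence
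\[
\E_i\Delta g\le-(1-o(1))h\norm{\nabla g}^2+O(Rh^2\ln^2i)\le-3hgR
\]
and
\[
(\Delta g/g)^2=O(Rh^2\ln^2i/g)=o(hR).
\]
It follows that $\E_ig_{i+1}^q\le(1-2qhR)g^q$. We have $hR\ge ci^{-3\nu/2}$ with $\frac32\nu<1$, whereas $(e_i/e_{i+1})^q=1+O(1/i)$. So the first term does not increase in conditional mean.

\emph{The second term of $V$.} If $W<i^{-\eta}b_i$, we use that $\Delta W=O(h\ln i)$. After the step the second term is then at most $(3i^{-\eta})^q\le i^{-2}$.

Now let $W\ge i^{-\eta}b_i$. Then $\norm y^2\le e_i/W\le i^{-\nu/2-\eta/2}$. Consequently
\[
\norm y^4=o(h),\qquad R=(1+o(1))W,\qquad xF=o(h).
\]
The term $x^2\norm y^2$ of $g$ does not contribute to $\ip{\nabla W}{\nabla g}=-8\norm y^4$. Therefore
\[
\E_i\Delta W=h(8\norm y^4-2xF)+\E_i\big[(\Delta x)^2-\norm{\Delta y}^2\big]\le-\tfrac12(D-2)\sigma^2h^2 .
\]
Moreover, $\E_i(\Delta W)^2\le5\sigma^2h^2W$ and $\Delta W=o(W)$. Since $D\ge10q+4$, we obtain
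\[
\E_iW_{i+1}^q\le\big(1-q\sigma^2h^2/W\big)W^q .
\]
We have $h^2/W\ge ci^{-3\nu/2-2\eta}$ with $\frac32\nu+2\eta<1$, whereas $(b_i/b_{i+1})^q=1+O(1/i)$. So the second term does not increase in conditional mean either. This proves \eqref{eq:super}.
\end{proof}

\subsubsection{Trapping for all times}

If the learning rates decay slowly enough, then $s$ approaches zero fast enough for the trap to hold forever.

\begin{prop}\label{prop:path}
Let $\frac12<\nu<\frac{4\beta}{4\beta+3}$, let $k$ and $D$ be sufficiently large, and let $\varrho=(1-\nu)\frac{kp}{kp-2}$. Then there is $c>0$ such that, with positive probability, $\Theta$ stays in $K$, converges to $0$, and satisfies $f(\Theta_n)\ge cn^{-\varrho}$ for all $n$ beyond a fixed time.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
We have $\nu<\frac23$ and $(1-\nu)\beta>\frac34\nu$. Choose $\eta$ and $D$ as in Lemma~\ref{lem:trap}, with $2\eta<(1-\nu)\beta-\frac34\nu$. Choose $k$ so large that $\varrho<\nu$ and $a:=\varrho/(kp)<\nu-\frac12$. Then $\varrho/p<\nu/6<\nu/4-\eta$.

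Start at a large time $n_0$ with $s_{n_0}\in[n_0^{-a},2n_0^{-a}]$ and $x_{n_0}^2+\norm{y_{n_0}}^2\le n_0^{-\nu}$. Note that
\[
\partial_sf(\Theta_i)=c_is_i^{kp-1}\qquad\text{with}\qquad c_i=kp(1-x_i/s_i^k)^{p-1}.
\]
Apply Lemma~\ref{lem:flat} to the noise in $s$, with $q=kp$ and $c_\pm=2^{\pm p}kp$. Conditionally on this noise, apply Lemma~\ref{lem:trap} to $(x,y)$. Both conclusions hold together with probability at least $\frac18$. On this event we show by induction that for all $i\ge n_0$
\begin{equation}\label{eq:both}
ci^{-a}\le s_i\le Ci^{-a},\qquad x_i^2+\norm{y_i}^2\le3i^{-\nu/2+2\eta}.
\end{equation}
Indeed, for large $n_0$, \eqref{eq:both} implies $|x_i|\le s_i^k/2$. Hence $c_i\in[c_-,c_+]$ and $|F(\Theta_i)|\le Ci^{-\varrho\beta}\le i^{-3\nu/4-2\eta}$. The two lemmas then give \eqref{eq:both} at the next time.

By \eqref{eq:both}, $\Theta$ stays in $K$ and converges to $0$, and $f(\Theta_i)\ge(s_i^k/2)^p\ge ci^{-\varrho}$.
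\end{proof}

\subsubsection{Trapping up to a given time}

For larger $\nu$ we need the trap to hold only up to time $n$. For this it suffices that the early noise happens to bring $s$ to a suitable small value. When $k$ is large, the probability of this is an arbitrarily small power of $1/n$.

\begin{prop}\label{prop:mean}
Let $\frac12<\nu<\frac23$ and $\max\{1-\nu,\frac{3\nu}{4\beta}\}<\varrho<\nu$. If $k$ and $D$ are sufficiently large, then $\cE_n\ge cn^{-\varrho-2/k}$ for some $c>0$ and all $n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Choose $\eta$ and $D$ as in Lemma~\ref{lem:trap}, with $2\eta<\varrho\beta-\frac34\nu$. Again $\varrho/p<\nu/4-\eta$. Let $b=\frac12(\nu-\frac12)$, and choose $k$ such that $b(k-1)\ge2$ and $2/k<\varrho-(1-\nu)$. We fix a large $n_0$ and then let $n$ be large. Put $\tau=n^{-\varrho/(kp)}$.

\emph{Step 1: a change of measure.} Let $z_i$ be the $s$-coordinate of $Z_i$. For $n_0<i\le n$, let $h_i$ be the projection of $\partial_sf(\Theta_{i-1})/\sigma$ onto $[-1/i,1/i]$, and let $\tilde z_i=z_i+h_i$. Define
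\[
\frac{d\Q}{d\P}=\prod_{n_0<i\le n}\exp\big(-h_iz_i-\tfrac12h_i^2\big).
\]
Under $\Q$, the law of $(\Theta_0,\dots,\Theta_{n_0})$ is unchanged. The $\tilde z_i$ and the other noise coordinates after time $n_0$ are standard normal, independent of each other, and independent of this vector. Since $\sum_ih_i^2\le1$, we have $\E[(d\Q/d\P)^2]\le e$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:cs}
\P(E)\ge\Q(E)^2/e.
\end{equation}

\emph{Step 2: a good event.} Let $\bar s_i=s_{n_0}-\sigma\sum_{n_0<l\le i}\gamma_l\tilde z_l$. Consider the event $E'$ on which
\begin{enumerate}[(a)]
\item $|\bar s_i-\bar s_n|\le i^{-b}$ for all $i\in[n_0,n]$,
\item $A_{n_0}$ occurs, $x_{n_0}^2+\norm{y_{n_0}}^2\le n_0^{-\nu}$, and $\bar s_n\in[2\tau,3\tau]$.
\end{enumerate}
Condition (a) depends only on $\tilde z$. Under $\Q$ the variance of $\bar s_i-\bar s_n$ is $O(i^{-4b})$, so (a) has $\Q$-probability at least $\frac12$ if $n_0$ is large. Given such a $\tilde z$, the last condition in (b) asks $s_{n_0}$ to lie in an interval of length $\tau$ inside $[-2n_0^{-b},2n_0^{-b}]$. The lower bound on the density at time $n_0$ thus gives $\Q(E')\ge c\tau$, with $c$ independent of $n$.

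Conditionally on $\Theta_0,\dots,\Theta_{n_0}$ and on $\tilde z$, Lemma~\ref{lem:trap} applies to $(x_i,y_i)$ up to time $n$. Let $E$ be the part of $E'$ on which its conclusion holds. Then $\Q(E)\ge c\tau/4$.

\emph{Step 3: the dynamics on $E$.} We show by induction that for $n_0\le i\le n$
\begin{equation}\label{eq:ind}
|s_i-\bar s_i|\le\tau,\qquad x_i^2+\norm{y_i}^2\le3i^{-\nu/2+2\eta}.
\end{equation}
The constants $C$ below do not depend on $n_0$ or $n$. If \eqref{eq:ind} holds at time $i$, then $|s_i|\le4\tau+i^{-b}$. So $|x_i|+|s_i|^k\le Ci^{-\varrho/p}$, and therefore
\[
|F(\Theta_i)|\le Ci^{-\varrho\beta}\le i^{-3\nu/4-2\eta},\qquad|\partial_sf(\Theta_i)|\le C\tau^{k-1}i^{-\varrho\beta}+Ci^{-2}.
\]
By Lemma~\ref{lem:trap}, the first of these bounds propagates the second half of \eqref{eq:ind}. Since $Ci^{-2}\le\sigma/(i+1)$, the second bound gives
\[
|\partial_sf(\Theta_i)-\sigma h_{i+1}|\le C\tau^{k-1}i^{-\varrho\beta}.
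\]
If \eqref{eq:ind} holds up to time $i<n$, then summation yields
\[
|s_{i+1}-\bar s_{i+1}|\le C\tau^{k-1}\sum_{l\le n}l^{-\nu-\varrho\beta}\le C\tau\big(\tau^{k-2}+n^{1-\nu-\varrho+2\varrho/(kp)}\big)\ln n.
\]
Here we used that $\beta+\frac1p=1$. By the choice of $k$, the right-hand side is at most $\tau$ for large $n$. This proves \eqref{eq:ind}.

On $E$, the process therefore stays in $K$ up to time $n$, and $s_n\ge\tau$ and $|x_n|\le\tau^k/2$. So $f(\Theta_n)\ge2^{-p}n^{-\varrho}$ on $E$. With \eqref{eq:cs} we get $\cE_n\ge c\tau^2n^{-\varrho}\ge cn^{-\varrho-2/k}$.
\end{proof}

\subsection{Main result of this article}

It remains to assemble the upper and lower estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the better of the two bounds in Proposition~\ref{prop:upper}. Up to the factor $\ln(n+1)$, this gives the exponent
\[
\min\Big\{\nu,\ \max\Big\{1-\nu,\ \min\Big\{\tfrac{3\nu}{4\beta},\tfrac{1-\nu}{2\beta-1}\Big\}\Big\}\Big\}.
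\]
It equals $r$ because $\frac{1-\nu}{2\beta-1}\ge1-\nu$. This proves (i).

For (ii), note that $x^2$, $x^p$, and the polynomial \eqref{eq:poly} satisfy the assumptions of (i) on every bounded open set. For the last one this is Lemma~\ref{lem:loj}. There are three cases.
\begin{itemize}
\item If $r=\nu$, take $f(x)=x^2$ and use Lemma~\ref{lem:floor}.
\item If $r=\frac{1-\nu}{2\beta-1}=\frac{p(1-\nu)}{p-2}<\nu$, then $\frac{1-\nu}{p-2}<\nu-\frac12$. Take $f(x)=x^p$ and use Lemma~\ref{lem:flat} with $q=c_\pm=p$. It gives $\cE_n\ge cn^{-r}$.
\item Otherwise $r=\max\{1-\nu,\frac{3\nu}{4\beta}\}<\min\{\nu,\frac{1-\nu}{2\beta-1}\}$. This forces $p\ge6$ and $\frac12<\nu<\frac{4\beta}{10\beta-3}\le\frac58$. Use Proposition~\ref{prop:mean} with $r<\varrho<\min\{\nu,r+\frac\varepsilon2\}$ and a sufficiently large $k>4/\varepsilon$.
\end{itemize}

In the situation of (iii) we have $p\ge6$ and $r=1-\nu$. Proposition~\ref{prop:path}, with $k$ so large that $\varrho<r+\varepsilon$, then gives a polynomial which satisfies both (ii) and (iii).
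\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AZ} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.} 397 (2022).
\bibitem{BCESZ} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT} (2022).
\bibitem{DK} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385.
\bibitem{DHL} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS} (2018).
\bibitem{FEHK} I.~Fatkhullin, J.~Etesami, N.~He, and N.~Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka--\L ojasiewicz inequality. arXiv:2210.01748.
\bibitem{FGJ} B.~Fehrman, B.~Gess, and A.~Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. \emph{J. Mach. Learn. Res.} 21 (2020).
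\bibitem{FDD} X.~Fontaine, V.~De~Bortoli, and A.~Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. arXiv:2004.04193.
\bibitem{HN} B.~Helffer and F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Lecture Notes in Math. 1862, Springer, 2005.
\bibitem{Hi} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79 (1964).
\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467 (2011).
\bibitem{JW} A.~Jentzen and P.~von Wurstemberger. Lower error bounds for the stochastic gradient descent optimization algorithm: Sharp convergence rates for slowly and fast decaying learning rates. \emph{J. Complexity} 57 (2020).
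\bibitem{KK} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663.
\bibitem{La} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR} (2022).
\bibitem{Loj} S.~\L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
\bibitem{MKT} S.~Masiha, N.~Kiyavash, and P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions. arXiv:2606.28278.
\bibitem{Si} B.~Simon. Some quantum operators with discrete spectrum but classically continuous spectrum. \emph{Ann. Physics} 146 (1983).
\bibitem{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. \emph{NeurIPS} (2019).
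\bibitem{Wa} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{WKAD} S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592.
\bibitem{Zw} R.~Zwanzig. Diffusion past an entropy barrier. \emph{J. Phys. Chem.} 96 (1992).
\end{thebibliography}

\end{document}
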